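# A Short Proof of Convergence for Boosted Fair Mollifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Soen, Husain and Nock (2020) proposed a boosting algorithm that fits a distribution to data while keeping it fair. Their main theorem bounds the drop in KL divergence at each round. It has two cases, a high and a low boosting regime, and its proof imports the necessary estimates from an earlier paper on privacy.

We give a self-contained proof in a few lines. One chord of the exponential bounds the log-normaliser by an explicit function $\psi$ with $0\le\psi''\le1$, and the two regimes are the two sides of this inequality. Both bounds hold for all weak learning constants, and the bound from which they follow is optimal. The low regime formula of the original statement omits a factor $\log 2$ when KL is measured in nats. We show by counterexample that this factor is necessary. With KL in bits, we obtain the statement as printed.

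## 1 Introduction

One way to mitigate bias is to replace the data distribution $P$ by a nearby distribution in which sensitive groups are evenly represented [Celis et al., 2020]. The Fair Boosted Density Estimation algorithm (FBDE) of Soen et al. [2020] starts from a perfectly fair distribution and repeatedly tilts it towards $P$ using weak classifiers. Fairness is preserved because the tilts are small. The substantial part of the analysis is their Theorem 5, which quantifies the progress made by each tilt. Its proof reduces the problem to estimating a normaliser, and then refers to the supplementary material of Husain et al. [2020] for the estimates.

**Our contribution**  is a single argument for both regimes of that theorem. We bound the log-normaliser by
$$\psi(s)=\log(\cosh s-\gamma\sinh s),\qquad\text{which satisfies}\qquad \psi''=1-(\psi')^2\in[0,1].$$
The inequality $\psi''\ge0$ gives the high regime, and $\psi''\le1$ gives the low regime. The complete proof is Appendix A.2, and it uses no auxiliary lemma or cited result. We make one necessary correction to the statement, explained in Section 4. For completeness, we also derive the other guarantees for FBDE, namely Theorems 3, 4 and 6 of Soen et al. [2020].

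**Related work**  Multiplicative boosting of densities was studied by Grover and Ermon [2018], and under a weak learning assumption by Cranko and Nock [2019]. The two-regime bound is due to Husain et al. [2020, Theorem 5]. The later version of the FBDE paper [Soen et al., 2023] avoids the two regimes through a different statement, which takes the variance of the classifier as an additional parameter. We do not treat that variant.

Our tools are classical. Bounding the exponential by a chord and then differentiating twice is how Hoeffding [1963] proves his lemma. The same chord bounds the normaliser of AdaBoost in Schapire and Singer [1999], and KL serves as a potential for multiplicative updates in Freund and Schapire [1999]. What we add is the observation that this one computation already contains both regimes.

## 2 Fair Boosted Densities

**Representation rate**  Distributions are defined on $\mathcal X\times\mathcal A$, where $\mathcal A$ is the domain of the sensitive attribute. They have common support, meaning positive densities with respect to a fixed product measure. Logarithms are natural and $\mathrm{KL}(P,Q)=\mathbb E_P[\log(P/Q)]$. Writing $q(a)$ for the marginal of $Q$ on $\mathcal A$, the *representation rate* is
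$$\mathrm{RR}(Q)=\min_{a,a'\in\mathcal A}\frac{q(a)}{q(a')}.$$
Membership in the relative fair mollifiers of Soen et al. [2020] amounts to a lower bound on RR, so we work with RR directly.

**The algorithm**  Fix $\tau\in(0,1)$ and put $\lambda=-\log\tau$. FBDE starts from any $Q_0$ whose marginal on $\mathcal A$ is uniform. At round $t$ it receives a classifier $c_t:\mathcal X\to[-C,C]$ and sets
$$Q_t=\frac{e^{\vartheta_tc_t}}{Z_t}\,Q_{t-1},\qquad Z_t=\mathbb E_{Q_{t-1}}[e^{\vartheta_tc_t}].\tag{1}$$
We write $s_t=C\vartheta_t$ and $S_T=\sum_{t=1}^Ts_t$. Table 1 lists the two schemes for the coefficients $\vartheta_t$.

*Table 1: Leveraging schemes. Here $H_T=\sum_{t=1}^T1/t\in[\log T,\,1+\log T]$.*

| Scheme | $\vartheta_t$ | $2S_T$ |
|---|---|---|
| Exact | $\lambda/(C\,2^{t+1})$ | $\lambda(1-2^{-T})$ |
| Relative | $\lambda/(2Ct)$ | $\lambda H_T$ |

**Definition 1 (WLA).** The *weak learning assumption* holds at round $t$ with constants $\gamma_P^t,\gamma_Q^t\in(0,1]$ if
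$$\mathbb E_P[c_t]\ge C\gamma_P^t\qquad\text{and}\qquad\mathbb E_{Q_{t-1}}[-c_t]\ge C\gamma_Q^t.$$

This is the per-round form used in Soen et al. [2023]. The 2020 definition asks for more: strict inequalities for every pair of distributions. It too has to be read per round, since no classifier satisfies it for two equal distributions.

## 3 Boosting Guarantees

**Fairness guarantees**  Fairness depends only on the total step length $S_T$. The following contains Theorems 3 and 4 of Soen et al. [2020].

**Theorem 1 (Fairness).** For all $T\ge1$, $\mathrm{RR}(Q_T)>e^{-2S_T}$. In particular, $\mathrm{RR}(Q_T)>\tau$ for the exact scheme and $\mathrm{RR}(Q_T)>\tau^{1+\log T}$ for the relative scheme.

**Convergence guarantees**  We now state the main theorem. Let $\Gamma(z)=\log(4/(5-3z))$.

**Theorem 2 (KL Drop).** Suppose the WLA holds at round $t$. For any $C,\vartheta_t>0$,
$$\mathrm{KL}(P,Q_t)\le\mathrm{KL}(P,Q_{t-1})-s_t\gamma_P^t+\log(\cosh s_t-\gamma_Q^t\sinh s_t).\tag{2}$$
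If moreover $C=\log2$ and $\vartheta_t\le1$, then
$$\mathrm{KL}(P,Q_t)\le\mathrm{KL}(P,Q_{t-1})-\vartheta_t\max\{\Lambda_t^{\rm H},\Lambda_t^{\rm L}\},\tag{3}$$
where
$$\Lambda_t^{\rm H}=\gamma_P^t\log2+\Gamma(\gamma_Q^t),\qquad \Lambda_t^{\rm L}=\log2\cdot\Big(\gamma_P^t+\gamma_Q^t-\frac{\vartheta_t\log2}{2}\Big).$$

Soen et al. [2020, Theorem 5] assume $C=\log 2$ and $\tau>e^{-1}$. Both schemes then have $\vartheta_t<1/(2\log2)<1$, so Eq. (3) applies. Their high boosting regime (HBS) is $\gamma_Q^t\ge1/3$, where they state the bound with $\Lambda_t^{\rm H}$. Their low boosting regime (LBS) is $\gamma_Q^t\le1/3$, where they state it with $\Lambda_t^{\rm L}$ but omit the leading $\log2$ (see Section 4). Eq. (3) needs no threshold on $\gamma_Q^t$.

Summing over rounds gives their Theorem 6. When $\mathrm{KL}(P,Q_0)$ is finite, let $\Delta(Q)=\mathrm{KL}(P,Q_0)-\mathrm{KL}(P,Q)$.

**Theorem 3 (Total Progress).** Suppose $C=\log2$, $\tau>e^{-1}$, and the WLA holds at every round with constants $\gamma_P,\gamma_Q$. Put $B=\gamma_P+\Gamma(\gamma_Q)/\log2$. For either scheme,
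$$B\,S_T\le\Delta(Q_T)\le2S_T.\tag{4}$$
In particular, in the HBS,
$$\begin{aligned}
\tfrac12\lambda B\,(1-2^{1-T})&\le\Delta(Q_T)\le\lambda&&\text{(exact)},\\
\tfrac12\lambda B\log T&\le\Delta(Q_T)\le\lambda(1+\log T)&&\text{(relative)}.
\end{aligned}$$

In their notation, $B=\gamma_P+\gamma_Q\,\alpha(\gamma_Q)$.

## 4 Discussion

**The short proof loses nothing**  No better bound on the drop can be deduced from $C$, $\vartheta_t$ and the two weak learning constants alone.

**Lemma 4.** For all $C,\vartheta_1>0$ and $\gamma_P^1,\gamma_Q^1\in(0,1)$, there are $P$, $Q_0$ and $c_1$ satisfying the WLA for which Eq. (2) is an equality.

**The factor $\log2$ is necessary**  The LBS formula is printed in Soen et al. [2020, Eq. (13)] as
$$\Lambda_t=\gamma_P^t+\gamma_Q^t-\frac{\vartheta_t\log2}{2}.\tag{5}$$
Their proofs measure KL in nats, and in that unit this bound is false.

**Lemma 5.** Let $C=\log2$ and $\tau=0.9$. For either scheme, there is a first round of FBDE that satisfies the WLA strictly, lies in the LBS, and decreases KL by less than $\vartheta_1\Lambda_1$, with $\Lambda_1$ as in Eq. (5). Furthermore, the leading factor $\log2$ in $\Lambda_t^{\rm L}$ cannot be replaced by any larger constant, even within the LBS.

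The discrepancy is one of units. Divide Eq. (3) by $\log2$, so that KL is in bits. Then $\Lambda_t^{\rm L}/\log 2$ is exactly Eq. (5), and in the HBS we have $\Lambda_t^{\rm H}/\log2\ge\Lambda_t^{\rm H}>0$. With KL in bits, both printed cases therefore hold unchanged.

The correction does not affect the conclusions drawn by Soen et al. [2020]. The condition for a positive drop stays the same, and their Theorem 6 uses only the HBS.

**Comparison with a proof by regimes**  The shortest route we know that treats the regimes separately uses three inequalities between expectations:

1. Jensen's inequality $\mathbb E[e^{\vartheta c}]\le(\mathbb E[e^c])^\vartheta$, for the HBS.
2. An estimate of $\mathbb E[e^c]$, also for the HBS.
3. Hoeffding's lemma, for the LBS.

The third has its own proof, by a chord bound for the centred variable and a second derivative estimate. Our argument performs that kind of computation once, without centring. The first two steps are replaced by the sign of a derivative that has already been computed. The whole theorem thus takes about as much work as the lemma one would otherwise cite for half of it.

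## 5 Conclusion and Broader Impact

The convergence theorem for FBDE follows from one chord inequality and the bounds $0\le\psi''\le1$. Its proof uses only the update (1) and the WLA, so it applies equally to the private boosting updates of Husain et al. [2020]. In practice, Eq. (2) is the best per-round guarantee available from the weak learning constants. The fairness statements here concern only the representation of groups in the learned distribution, and we make no claim about predictors trained on it.

## References

L. E. Celis, V. Keswani, and N. K. Vishnoi. Data preprocessing to mitigate bias: A maximum entropy based approach. In *ICML*, 2020.

Z. Cranko and R. Nock. Boosted density estimation remastered. In *ICML*, 2019. arXiv:1803.08178.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

A. Grover and S. Ermon. Boosted generative models. In *AAAI*, 2018. arXiv:1702.08484.

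W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

H. Husain, B. Balle, Z. Cranko, and R. Nock. Local differential privacy for sampling. In *AISTATS*, pages 3404–3413, 2020.

R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37:297–336, 1999.

A. Soen, H. Husain, and R. Nock. Data preprocessing to mitigate bias with boosted fair mollifiers. Preprint, early version of arXiv:2012.00188, 2020.

A. Soen, H. Husain, and R. Nock. Fair densities via boosting the sufficient statistics of exponential families. In *ICML*, pages 32105–32144, 2023.

# Appendix

## A Proof of main results

### A.1 Proof of Theorem 1

*Proof.* Let $F=\sum_{t=1}^T\vartheta_tc_t$, so that $|F|\le S_T$ and $Q_T\propto e^FQ_0$. Since $q_0(a)$ is constant, $q_T(a)$ is proportional to
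$$\mathbb E_{q_0(\cdot\mid a)}[e^F]\in[e^{-S_T},e^{S_T}].$$
Hence $q_T(a)/q_T(a')\ge e^{-2S_T}$. Equality would require $F=-S_T$ almost surely under $q_0(\cdot\mid a)$ and $F=S_T$ almost surely under $q_0(\cdot\mid a')$. This is impossible, because $S_T>0$ and the two conditionals have the same null sets. The particular cases follow from Table 1. □

### A.2 Proof of Theorem 2

*Proof.* Write $u=c_t/C\in[-1,1]$, $s=s_t$ and $\gamma=\gamma_Q^t$. On $[-1,1]$, the convex function $u\mapsto e^{su}$ lies below its chord:
$$e^{su}\le\cosh s+u\sinh s.$$
The WLA gives $\mathbb E_{Q_{t-1}}[u]\le-\gamma$, so $Z_t\le h(s)$, where
$$h(r)=\cosh r-\gamma\sinh r=\tfrac{1-\gamma}2e^{r}+\tfrac{1+\gamma}2e^{-r}>0.$$
Put $\psi=\log h$. By Eq. (1) and $\mathbb E_P[u]\ge\gamma_P^t$,
$$\mathrm{KL}(P,Q_t)=\mathrm{KL}(P,Q_{t-1})-s\,\mathbb E_P[u]+\log Z_t\le\mathrm{KL}(P,Q_{t-1})-s\gamma_P^t+\psi(s).\tag{6}$$
This is Eq. (2).

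The exponential form of $h$ shows that $h''=h$ and $|h'|\le h$. Therefore
$$\psi(0)=0,\qquad\psi'(0)=-\gamma,\qquad\psi''=1-(h'/h)^2\in[0,1].$$
Now let $s=\vartheta_t\log2$ with $\vartheta_t\le1$, and note that $h(\log2)=(5-3\gamma)/4$. Then
$$\begin{aligned}
\psi''\ge0&\quad\Longrightarrow\quad\psi(s)\le\vartheta_t\,\psi(\log2)=-\vartheta_t\Gamma(\gamma)&&\text{(convexity)},\\
\psi''\le1&\quad\Longrightarrow\quad\psi(s)\le-\gamma s+s^2/2&&\text{(integrating twice)}.
\end{aligned}$$
Substituting these into Eq. (6) gives Eq. (3) with $\Lambda_t^{\rm H}$ and $\Lambda_t^{\rm L}$, respectively. □

### A.3 Proof of Theorem 3

*Proof.* By Eq. (3), round $t$ decreases KL by at least $\vartheta_t\Lambda_t^{\rm H}=Bs_t$. Summing gives the lower bound in Eq. (4). With $F$ as in A.1,
$$\Delta(Q_T)=\mathbb E_P[F]-\log\mathbb E_{Q_0}[e^F]\le S_T+S_T.$$
In the HBS we have $\Gamma(\gamma_Q)\ge0$, so $B>0$, and the particular cases follow from Table 1. □

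### A.4 Proof of Lemma 4

*Proof.* Take $\mathcal X=\{-1,1\}$ and $c_1(x)=Cx$. Under both $P$ and $Q_0$, let $a$ be uniform and independent of $x$, with $\mathbb E_P[x]=\gamma_P^1$ and $\mathbb E_{Q_0}[x]=-\gamma_Q^1$. Both inequalities of the WLA are equalities, and the chord meets the exponential at $u=\pm1$. Hence Eq. (6) is an equality. □

### A.5 Proof of Lemma 5

*Proof.* Take $\mathcal X=\{-1,1\}$, $\mathcal A=\{0,1\}$ and $c_1(x)=x\log2$. Define $P$ by
$$p(a=1)=\tfrac9{10},\qquad p(x=1\mid a=1)=\tfrac58,\qquad p(x=1\mid a=0)=\tfrac18.$$
Let $q_0(x\mid a)=p(x\mid a)$, the initialisation suggested by Soen et al. [2020]. Then $\mathbb E_P[x]=0.15$ and $\mathbb E_{Q_0}[x]=-0.25$. The WLA therefore holds strictly with $\gamma_P^1=0.14$ and $\gamma_Q^1=0.24<1/3$.

Both schemes have $s_1\le-\frac12\log0.9<0.06$, so Eq. (5) gives $\Lambda_1>0.35$. On the other hand, Jensen's inequality gives $\log Z_1\ge-0.25\,s_1$. By the identity in Eq. (6),
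$$\mathrm{KL}(P,Q_0)-\mathrm{KL}(P,Q_1)\le0.4\,s_1=0.4\,\vartheta_1\log2<0.28\,\vartheta_1<\vartheta_1\Lambda_1.$$

For the last claim, take the example of A.4 with $C=\log 2$ and $\gamma_Q^1<1/3$, and let $\tau\to1$, so that $\vartheta_1\to0$. Since $\psi'(0)=-\gamma_Q^1$, the drop divided by $\vartheta_1$ tends to $(\gamma_P^1+\gamma_Q^1)\log2$, while Eq. (5) tends to $\gamma_P^1+\gamma_Q^1$. □
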